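\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{assumption}[defi]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[defi]{Remark}
\newcommand{\argmin}{\mathop{\rm arg~min}\limits}

\begin{document}
\title{A Short Proof of the $l_q$ Consistency of the Dantzig Selector for Cox's Proportional Hazards Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fujimori and Nishiyama gave $l_q$ error bounds for the Dantzig selector in a high-dimensional and sparse Cox model, under conditions on a deterministic information matrix. We prove their theorems by a short, self-contained argument. When the Hessian of the log partial likelihood is written as a sum over pairs of individuals, the noise in all its entries is controlled by one real-valued martingale, whatever the dimension. The score is controlled by Markov's inequality for the partial likelihood ratio. No martingale concentration theorem is needed, and the resulting constants are absolute.
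\end{abstract}

\section{Introduction}
The model of Cox (1972) is the standard regression model for censored survival times, and its theory for a fixed number $p$ of covariates is due to Andersen and Gill (1982). When $p$ exceeds the sample size $n$, one assumes that only a small number $S$ of coefficients are non-zero and uses a regularized estimator. Penalized partial likelihoods have been treated by Tibshirani (1997), Bradic {\it et al}.\ (2011) and Huang {\it et al}.\ (2013), among others.

The Dantzig selector of Cand\`es and Tao (2007) instead minimizes the $l_1$-norm among the parameters at which the score is small. Antoniadis {\it et al}.\ (2010) carried it over to Cox's model. Fujimori and Nishiyama (2017), hereafter FN, obtained its $l_q$ consistency for every $q\ge1$, with error bounds, from conditions on a deterministic matrix $I_n(\beta_0)$. Our purpose is to give a simpler proof of these results, which are Theorems 4.4 and 4.5 of FN. (We refer throughout to the arXiv version.)

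Most of the work in the existing proofs goes into two estimates. The $p$ coordinates of the score must be uniformly small, and the $p^2$ entries of the Hessian must be uniformly close to those of a deterministic matrix. For each estimate, FN combine a martingale Bernstein inequality (van de Geer (1995)) with a maximal inequality for Orlicz norms (van der Vaart and Wellner (1996)). They then import a curvature inequality from Hjort and Pollard (1993) and Huang {\it et al}.\ (2013). The latter paper is the closest earlier work. It treats the LASSO, allows time-dependent covariates, and uses Azuma's inequality for the score and the Hessian, together with a Bernstein inequality for $V$-statistics. Yu {\it et al}.\ (2021) also apply martingale concentration to the Hessian entry by entry. Nishiyama (2026) treats the Dantzig selector by means of a multi-dimensional Lenglart inequality and a restricted strong convexity condition on the empirical Hessian.

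Our main observation is that, in the setting of FN, the second estimate is a one-dimensional problem. The Hessian is a sum over pairs of individuals, and the noise contributed by any pair is a multiple of the \emph{same} real-valued martingale, evaluated when the first of the two leaves the risk set. One application of Doob's inequality therefore controls all entries, with no union bound and no condition on $p$. The same sum over pairs gives the curvature inequality by a comparison of weights. The first estimate follows from Markov's inequality, because the partial likelihood ratio has mean one. All the error bounds are then read off from a single inequality.

We have not found this reduction to one martingale elsewhere. The other ingredients have precedents. The pairwise formula for a variance is classical, and Huang {\it et al}.\ (2013) use it for their curvature inequality. The martingale property of the partial likelihood ratio is implicit in Cox (1975) and underlies the sequential test of ter Schure {\it et al}.\ (2024). Lemma \ref{curv} is a self-concordance bound of the kind found in Bach (2010) and Faury {\it et al}.\ (2020). The cone argument is that of Cand\`es and Tao (2007), with an entrywise perturbation absorbed as in van de Geer and B\"uhlmann (2009).

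Section 2 describes the model and the estimator, and Section 3 recalls the matrix conditions. Section 4 contains the results and their proofs.

We write $\|v\|_q$, $q\in[1,\infty]$, for the $l_q$-norm of a vector, $v^{\otimes2}=vv^T$, and $v_T$ for the sub-vector indexed by a set $T$. For a matrix $A$, the largest absolute value of an entry is denoted by $\|A\|_\infty$, so that $|v^TAv|\le\|A\|_\infty\|v\|_1^2$.

\section{Model set up and estimation procedure}
\subsection{Model set up}
The data are $n$ independent, identically distributed triples $(X_i,D_i,Z_i)$. Here $X_i>0$ is the smaller of a survival time and a censoring time, $D_i$ indicates an observed failure, and $Z_i\in\mathbb R^{p_n}$ is a covariate, with $p_n\to\infty$. Put
\[N_i(t)=1_{\{X_i\le t,\ D_i=1\}},\qquad Y_i(t)=1_{\{X_i\ge t\}},\qquad t\in[0,\tau],\]
and use the filtration generated by these processes and the covariates. No two of the $N_i$ jump together, and $N_i$ has intensity
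\[\lambda_i(t)=Y_i(t)\exp(Z_i^T\beta_0)\alpha_0(t).\]
The support $T_0$ of $\beta_0$ has a fixed cardinality $S\ge1$. For $l=0,1,2$, let
\[S_n^l(\beta,t)=\sum_{i=1}^nY_i(t)\exp(Z_i^T\beta)Z_i^{\otimes l},\qquad
w_i(\beta,t)=\frac{Y_i(t)\exp(Z_i^T\beta)}{S_n^0(\beta,t)},\]
where $Z^{\otimes0}=1$, $Z^{\otimes1}=Z$ and $0/0=0$. The weights $w_i$ sum to one whenever someone is at risk. With $\bar N=\sum_iN_i$, the process
\[\bar M(t)=\bar N(t)-\int_0^tS_n^0(\beta_0,u)\alpha_0(u)\,du\]
is a square-integrable martingale with $d\langle\bar M\rangle=S_n^0(\beta_0,t)\alpha_0(t)\,dt$.

The log partial likelihood is
\[C_n(\beta)=\sum_{i=1}^n\int_0^\tau\log w_i(\beta,t)\,dN_i(t).\]
Let $U_n$ be the gradient of $C_n/n$, and $J_n$ the Hessian of $-C_n/n$. Then
\[J_n(\beta)=\frac1n\int_0^\tau H_n(\beta,t)\,d\bar N(t),\qquad
H_n=\frac{S_n^2}{S_n^0}-\left(\frac{S_n^1}{S_n^0}\right)^{\otimes2}.\]
Since $H_n$ is the covariance matrix of $Z_1,\dots,Z_n$ under the weights $w_i$,
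\begin{equation}\label{pair}
H_n(\beta,t)=\sum_{i<k}w_i(\beta,t)\,w_k(\beta,t)\,(Z_i-Z_k)^{\otimes2}.
\end{equation}

\begin{assumption}\label{ass}
\begin{description}
\item[$(i)$] For some constant $K_1>0$, $\max_i\|Z_i\|_\infty\le K_1$.
\item[$(ii)$] $\int_0^\tau\alpha_0(t)\,dt<\infty$.
\item[$(iii)$] There are deterministic measurable functions $s_n^l$ such that
\[\sup_{t\in[0,\tau]}\left\|n^{-1}S_n^l(\beta_0,t)-s_n^l(t)\right\|_\infty\to^p0,\qquad l=0,1,2.\]
\item[$(iv)$] $\limsup_n\sup_t\|s_n^l(t)\|_\infty<\infty$ for $l=0,1,2$, and $\liminf_n\inf_ts_n^0(t)>0$.
\item[$(v)$] The following matrix is nonnegative definite:
\[I_n(\beta_0)=\int_0^\tau\left[s_n^2(t)-\frac{s_n^1(t)^{\otimes2}}{s_n^0(t)}\right]\alpha_0(t)\,dt.\]
\end{description}
\end{assumption}

These conditions are contained in Assumption 2.1 of FN, and $I_n(\beta_0)$ is their matrix. We omit their continuity and rank conditions, and we impose $(iii)$ and $(iv)$ only at $\beta_0$, whereas they take suprema over all $\beta\in\mathbb R^{p_n}$. The last change matters, since $\sup_\beta S_n^0(\beta,0)$ is infinite unless every $Z_i$ vanishes.

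\subsection{Estimation procedure}
Given $\gamma_n>0$, the Dantzig selector is any
\[\hat\beta_n\in\argmin_{\beta\in\mathcal B_n}\|\beta\|_1,\qquad
\mathcal B_n=\{\beta\in\mathbb R^{p_n}:\|U_n(\beta)\|_\infty\le\gamma_n\}.\]
The set $\mathcal B_n$ is closed, so a minimizer exists whenever it is non-empty. We require
\begin{equation}\label{tune}
\gamma_n\to0,\qquad \frac{n\gamma_n^2}{\log(1+p_n)}\to\infty.
\end{equation}
FN take $\gamma_n=K_2n^{-\alpha}\log(1+p_n)$ with $K_2>0$ and $0<\alpha\le1/2$, and assume that $p_n$ grows polynomially or that $\log p_n=O(n^\zeta)$ for some $\zeta<\alpha$. This choice satisfies (\ref{tune}): it tends to zero, and the ratio in (\ref{tune}) is at least $K_2^2\log(1+p_n)$.

\section{Matrix conditions}
We recall the three factors in which the bounds are expressed; see Huang {\it et al}.\ (2013) for their history.

\begin{defi}\label{fac}
Let $C_{T_0}=\{h\in\mathbb R^{p_n}:\|h_{T_0^c}\|_1\le\|h_{T_0}\|_1\}$ and $Q(h)=h^TI_n(\beta_0)h$. The infima below are over $0\ne h\in C_{T_0}$.
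\begin{description}
\item[$(A)$ Compatibility factor]
\[\kappa=\inf\frac{S^{1/2}Q(h)^{1/2}}{\|h_{T_0}\|_1}.\]
\item[$(B)$ Weak cone invertibility factor]
\[F_q=\inf\frac{S^{1/q}Q(h)}{\|h_{T_0}\|_1\|h\|_q},\qquad q\in[1,\infty].\]
\item[$(C)$ Restricted eigenvalue]
\[RE=\inf\frac{Q(h)^{1/2}}{\|h\|_2}.\]
\end{description}
\end{defi}

The factor $F_q$ is the one defined by Huang {\it et al}.\ (2013) and used in the proof of FN. The definition printed in FN has $Q(h)^{1/2}$ in its numerator, which is a misprint: by scaling, it would make $F_q$ zero.

On the cone, $\|h\|_q\le\|h\|_1\le2\|h_{T_0}\|_1\le2\sqrt S\|h\|_2$. Consequently
\begin{equation}\label{comp}
\frac{\kappa}{2\sqrt S}\le RE\le\kappa,\qquad F_q\ge\frac{S^{1/q}\kappa^2}{2S}.
\end{equation}
In particular, the two hypotheses used by FN, $\liminf_nRE>0$ and $\liminf_n\kappa>0$, are equivalent.

\section{Main result}
Assumption \ref{ass} is in force throughout this section. We need three lemmas. The first bounds the score; compare Lemma 3.3 of Huang {\it et al}.\ (2013).

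\begin{lem}\label{score}
For every $x>0$,
\[P(\|U_n(\beta_0)\|_\infty\ge x)\le2p_n\exp\left(-\frac{nx^2}{2K_1^2}\right).\]
\end{lem}
\begin{proof}
Fix $\beta$. The ratios $\rho_i(t)=w_i(\beta,t)/w_i(\beta_0,t)$ are bounded and predictable. Let $L(t)=\prod_{i:N_i(t)=1}\rho_i(X_i)$, so that $\log L(\tau)=C_n(\beta)-C_n(\beta_0)$. The bounded process $L$ starts at $1$ and gains one factor at each failure. Summing its jumps and using the definition of the intensity, we get
\[EL(\tau)-1=E\sum_i\int_0^\tau L(t-)(\rho_i-1)\,dN_i=E\int_0^\tau L(t-)\sum_i(\rho_i-1)\lambda_i\,dt=0,\]
because $\sum_i(\rho_i-1)\lambda_i=\alpha_0(t)S_n^0(\beta_0,t)\sum_i\{w_i(\beta,t)-w_i(\beta_0,t)\}=0$.

Now take $\beta=\beta_0\pm(x/K_1^2)e_j$, where $e_j$ is the $j$-th unit vector. The diagonal entries of $H_n$ are variances of numbers bounded by $K_1$, and $\bar N(\tau)\le n$. So the diagonal entries of $J_n$ never exceed $K_1^2$, and Taylor's formula gives
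\[\log L(\tau)\ge\frac{nx}{K_1^2}\left(\pm U_n^j(\beta_0)-\frac x2\right).\]
By Markov's inequality, $P(\pm U_n^j(\beta_0)\ge x)\le\exp(-nx^2/(2K_1^2))$. Sum over $j$ and the two signs.
\end{proof}

The second lemma contains the reduction to one martingale.

\begin{lem}\label{hess}
Whatever the growth of $p_n$, $\epsilon_n:=\|J_n(\beta_0)-I_n(\beta_0)\|_\infty\to^p0$.
\end{lem}
\begin{proof}
We suppress the argument $\beta_0$ and write
\[J_n=\frac1n\int_0^\tau\left[S_n^2-\frac{(S_n^1)^{\otimes2}}{S_n^0}\right]\alpha_0\,dt+\frac1n\int_0^\tau H_n\,d\bar M.\]
By $(iii)$ and $(iv)$, there is a constant $c>0$ such that $A_n=\{\inf_tS_n^0(t)\ge cn\}$ has probability tending to one. The function $z-yy'/x$ is Lipschitz on bounded subsets of $\{x\ge c\}$. Hence, by $(ii)$--$(iv)$, the first term differs from $I_n$ by $o_p(1)$ in $\|\cdot\|_\infty$.

For the second term, consider the real-valued martingale
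\[G(t)=\int_0^t\frac{d\bar M(u)}{\{S_n^0(u)\vee cn\}^2}.\]
Doob's inequality gives $E\sup_{t\le\tau}G(t)^2\le4E\langle G\rangle(\tau)\le4(cn)^{-3}\int_0^\tau\alpha_0\,dt$. Put $r_i=\exp(Z_i^T\beta_0)$. Since $w_iw_k=r_ir_k1_{\{t\le X_i\wedge X_k\}}/(S_n^0)^2$, formula (\ref{pair}) shows that, path by path on $A_n$,
\[\frac1n\int_0^\tau H_n\,d\bar M=\frac1n\sum_{i<k}r_ir_k(Z_i-Z_k)^{\otimes2}\,G(X_i\wedge X_k\wedge\tau).\]
We have $\sum_ir_i=S_n^0(0)$, which is $O_p(n)$ by $(iii)$ and $(iv)$. Thus the $\|\cdot\|_\infty$-norm of the right-hand side is at most
\[\frac{2K_1^2}{n}\,S_n^0(0)^2\sup_{t\le\tau}|G(t)|=O_p(n^{-1/2}).\qedhere\]
\end{proof}

The third lemma is deterministic.

\begin{lem}\label{curv}
For every $h\in\mathbb R^{p_n}$,
\[h^TJ_n(\beta_0)h\le(1+4K_1\|h\|_1)\,h^T[U_n(\beta_0)-U_n(\beta_0+h)].\]
\end{lem}
\begin{proof}
Put $a=4K_1\|h\|_1$. For $s\ge0$, passing from $\beta_0$ to $\beta_0+sh$ changes the numerator and the denominator of each $w_i$ by a factor between $e^{-as/4}$ and $e^{as/4}$. So each product $w_iw_k$ in (\ref{pair}) is multiplied by at least $e^{-as}$, and
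\[h^T[U_n(\beta_0)-U_n(\beta_0+h)]=\int_0^1h^TJ_n(\beta_0+sh)h\,ds\ge h^TJ_n(\beta_0)h\int_0^1e^{-as}\,ds.\]
The last integral is at least $1/(1+a)$, because $e^a\ge1+a$.
\end{proof}

We can now prove all the error bounds at once.

\begin{thm}\label{main}
Suppose that Assumption \ref{ass} and $(\ref{tune})$ hold, and that $\liminf_n\kappa>0$ or $\liminf_nRE>0$. With probability tending to one, $\hat\beta_n$ exists and every choice of it satisfies, for all $q\in[1,\infty]$,
\[\|\hat\beta_n-\beta_0\|_1\le\frac{8S\gamma_n}{\kappa^2},\qquad
\|\hat\beta_n-\beta_0\|_2\le\frac{4\sqrt S\gamma_n}{RE^2},\qquad
\|\hat\beta_n-\beta_0\|_q\le\frac{4S^{1/q}\gamma_n}{F_q}.\]
In particular, $\|\hat\beta_n-\beta_0\|_q\to^p0$ for every $q\in[1,\infty]$.
\end{thm}
\begin{proof}
By Lemmas \ref{score} and \ref{hess} and by (\ref{tune}), the event
\[\Omega_n=\left\{\|U_n(\beta_0)\|_\infty\le\frac{\gamma_n}2,\quad\epsilon_n+6K_1\gamma_n\le\frac{\kappa^2}{16S}\right\}\]
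has probability tending to one. On this event $\beta_0\in\mathcal B_n$, so $\hat\beta_n$ exists. Put $h=\hat\beta_n-\beta_0$. Then
\[\|\beta_0\|_1\ge\|\beta_0+h\|_1\ge\|\beta_0\|_1-\|h_{T_0}\|_1+\|h_{T_0^c}\|_1.\]
Therefore $h\in C_{T_0}$, and $\|h\|_1^2\le4\|h_{T_0}\|_1^2\le4SQ(h)/\kappa^2$. Moreover, $\|U_n(\beta_0)-U_n(\hat\beta_n)\|_\infty\le\frac32\gamma_n$, so Lemma \ref{curv} yields
\begin{align*}
Q(h)&\le h^TJ_n(\beta_0)h+\epsilon_n\|h\|_1^2\\
&\le\tfrac32\gamma_n\|h\|_1+(6K_1\gamma_n+\epsilon_n)\|h\|_1^2
\ \le\ 3\gamma_n\|h_{T_0}\|_1+\tfrac14Q(h).
\end{align*}
Hence
\[Q(h)\le4\gamma_n\|h_{T_0}\|_1.\]
Insert this into $(A)$, $(C)$ and $(B)$ of Definition \ref{fac}, using $\|h\|_1\le2\|h_{T_0}\|_1$ for the first and $\|h_{T_0}\|_1\le\sqrt S\|h\|_2$ for the second. This gives the three bounds. Consistency follows from the first, since $\|h\|_q\le\|h\|_1$.
\end{proof}

Finally, we recover Theorems 4.4 and 4.5 of FN in their original form.

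\begin{cor}
Under the assumptions of Theorem \ref{main}, let $K_4>0$, $K_5>2$ and $q>1$ be arbitrary. With probability tending to one,
\begin{align*}
\|\hat\beta_n-\beta_0\|_2^2&<\frac{K_4\gamma_n}{RE^2-\epsilon_n},\\
\|\hat\beta_n-\beta_0\|_1&<\frac{4K_5S\gamma_n}{\kappa^2-4S\epsilon_n},\\
\|\hat\beta_n-\beta_0\|_q&<\frac{2S^{1/q}\epsilon_n}{F_q}\cdot\frac{2K_5S\gamma_n}{\kappa^2-2S\epsilon_n}+\frac{2K_5S^{1/q}\gamma_n}{F_q}.
\end{align*}
\end{cor}
\begin{proof}
On $\Omega_n$ all the denominators are positive, by (\ref{comp}). Each right-hand side is therefore at least its value at $\epsilon_n=0$. The last two inequalities now follow from Theorem \ref{main}, as $K_5>2$. So does the first, once $n$ is so large that $16S\gamma_n<K_4RE^2$.
\end{proof}

\begin{rem}
The constants $K_4$ and $K_5$ of FN contain the factor $\exp(4K_1\|\beta_0\|_1)$, whereas those above are absolute. Theorem \ref{main} also improves their $l_2$ rate from $\sqrt{\gamma_n}$ to $\gamma_n$, the order obtained by Nishiyama (2026) under his curvature condition. We have not used the step $|h^T(I_n-J_n)h|\le\epsilon_n\|h\|_2^2$ from their proof of Theorem 4.4, which does not hold in general for the entrywise norm.
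\end{rem}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andersen, P.K. and Gill, R.D. (1982). Cox's regression model for counting processes: a large sample study. {\it Ann. Statist.} 10, 1100--1120.
\item Antoniadis, A., Fryzlewicz, P. and Letu\'e, F. (2010). The Dantzig selector in Cox's proportional hazards model. {\it Scand. J. Stat.} 37, 531--552.
\item Bach, F. (2010). Self-concordant analysis for logistic regression. {\it Electron. J. Stat.} 4, 384--414.
\item Bradic, J., Fan, J. and Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. {\it Ann. Statist.} 39, 3092--3120.
\item Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. {\it Ann. Statist.} 35, 2313--2351.
\item Cox, D.R. (1972). Regression models and life tables (with discussion). {\it J. Roy. Statist. Soc. Ser. B} 34, 187--220.
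\item Cox, D.R. (1975). Partial likelihood. {\it Biometrika} 62, 269--276.
\item Faury, L., Abeille, M., Calauz\`enes, C. and Fercoq, O. (2020). Improved optimistic algorithms for logistic bandits. {\it Proc. 37th International Conference on Machine Learning}.
\item Fujimori, K. and Nishiyama, Y. (2017). The $l_q$ consistency of the Dantzig selector for Cox's proportional hazards model. {\it J. Statist. Plann. Inference} 181, 62--70. arXiv:1605.04059.
\item Hjort, N.L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint.
\item Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. {\it Ann. Statist.} 41, 1142--1165.
\item Nishiyama, Y. (2026). Oracle high-dimensional $M$-estimation via orthogonal projection and scale-adaptive reparameterization. arXiv:2609.19558.
\item ter Schure, J., P\'erez-Ortiz, M.F., Ly, A. and Gr\"unwald, P.D. (2024). The anytime-valid logrank test: error control under continuous monitoring with unlimited horizon. {\it New England J. Statist. Data Sci.} 2, 190--214.
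\item Tibshirani, R. (1997). The lasso method for variable selection in the Cox model. {\it Stat. Med.} 16, 385--395.
\item van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. {\it Ann. Statist.} 23, 1779--1801.
\item van de Geer, S. and B\"uhlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. {\it Electron. J. Stat.} 3, 1360--1392.
\item van der Vaart, A.W. and Wellner, J.A. (1996). {\it Weak Convergence and Empirical Processes}. Springer, New York.
\item Yu, Y., Bradic, J. and Samworth, R.J. (2021). Confidence intervals for high-dimensional Cox models. {\it Statist. Sinica} 31, 243--267.
\end{list}
\end{document}
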